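# Funnel control with input filter under unmodelled actuator lag: the critical relative degree for normal gain matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far the relative degree assumption in funnel control with input filter can be relaxed without changing the controller. An unmodelled lag $(1+\tau s)^{-\alpha}$ of real order $\alpha>0$ is placed in front of an unknown nonlinear multivariable system of nominal relative degree $r\ge2$. If the gain matrix is normal and its eigenvalues have maximal argument $\beta<\pi/2$, then the critical value of $r+\alpha$ is $r+1-2\beta/\pi$. Below this value, the controller achieves prescribed performance with bounded input for all admissible initial data, however slow the actuator is. Above it, some closed-loop solutions have finite escape time, however fast the actuator is. For non-normal gains we obtain upper and lower bounds. For symmetric gains the critical case is the first-order lag, and we give a bound on $\tau$ that cannot be enlarged over the system class.

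## 1. Introduction

Funnel control, due to Ilchmann et al. (2002), keeps the tracking error of an unknown system within prescribed bounds; see the survey by Berger et al. (2025). For higher relative degree, most designs require derivatives of the output. Dennstädt et al. (2025) avoided them for relative degree two by means of a single input filter. Schaa and Berger (2026) extended this design to any known relative degree $r$, using $r-1$ filters.

Both results assume that the relative degree is known exactly, but any neglected actuator lag raises it. Such lags are a classical cause of instability in adaptive control (Rohrs et al., 1985). For funnel control, the closest results we know are the gap metric theorems of Ilchmann and Mueller (2009) and Hackl et al. (2013). They concern other controllers, and they allow a wrong relative degree only for systems close to a nominal one and for small initial values.

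The present paper treats the global question for the controllers of Dennstädt et al. (2025) and Schaa and Berger (2026) with the actuator $(1+\tau s)^{-\alpha}$. Let the gain matrix $\Gamma$ have positive definite symmetric part. Let $\beta$ and $\beta_0$ be the largest arguments in its numerical range and in its spectrum, so that $\beta=\beta_0$ for normal $\Gamma$. We prove the following.

- If $\alpha<1-2\beta/\pi$, then the guarantees of the two papers persist for every $\tau>0$.
- If $\alpha>1-2\beta_0/\pi$, then, for every $\tau>0$, some large initial data lead to finite escape time.
- If $\Gamma$ is symmetric and $\alpha=1$, then the guarantees persist for $1/\tau>r(r-1)/2+\rho+\kappa$. Here $\rho$ measures the negative damping of the system and $\kappa$ bounds the contraction rate of the funnel. Under the reverse strict inequality, they fail for every scalar system and some monotone funnel with this rate bound.

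The proofs draw on several known ideas. The elimination of the input extends the one in Dennstädt et al. (2025). The positive results use Popov-type multipliers (Narendra and Taylor, 1973) and kernels of positive type (Nohel and Shea, 1976). The spectral angle is the one suggested by the criterion of Matignon (1996) for time-invariant linear fractional systems. One of the escape proofs is in the spirit of the instability criteria of Brockett and Lee (1967), and the monotone funnel is an instance of Fermi acceleration, cf. Zharnitsky (1998).

**Nomenclature.** $\|\cdot\|$ is the Euclidean norm, and $\mathcal C^p$, $L^p$, $W^{p,\infty}$ are the usual function spaces. We write $\partial=\mathrm d/\mathrm dt$, and $*$ denotes convolution on $\mathbb R$. Functions given for $t\ge0$ are extended by zero unless stated otherwise. The Sobolev space $H^s(\mathbb R)$ has the norm given by $\|G\|_{(s)}^2=\frac1{2\pi}\int(1+\nu^2)^s\|\widehat G(\nu)\|^2\,\mathrm d\nu$. Positive constants $c,C$ may change from line to line.

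## 2. Problem formulation

### 2.1 System class

For $r\ge2$ and $t\ge0$, consider

$$y^{(r)}=\sum_{i=1}^rR_iy^{(i-1)}+f\big(\mathbf T(y,\dots,y^{(r-1)})\big)+\Gamma v,\qquad y(t),v(t)\in\mathbb R^m.\tag{1}$$

**Definition 1.** System (1) belongs to $\mathcal N^{m,r}$ if $R_i,\Gamma\in\mathbb R^{m\times m}$, the matrix $\Gamma+\Gamma^\top$ is positive definite, $f\in\mathcal C(\mathbb R^n,\mathbb R^m)$, and $\mathbf T:\mathcal C(\mathbb R_{\ge0},\mathbb R^{m})^r\to L^\infty_{\rm loc}(\mathbb R_{\ge0},\mathbb R^n)$ has the following properties.

1. *Causality:* $\mathbf T(x)|_{[0,t]}$ depends only on $x|_{[0,t]}$.
2. *Local Lipschitz:* for each $t\ge0$ and each continuous $x$ on $[0,t]$ there are $\Delta,\delta,C>0$ such that any two continuous extensions $x',x''$ that stay $\delta$-close to $x(t)$ on $I=[t,t+\Delta]$ satisfy $\operatorname{ess\,sup}_I\|\mathbf T(x')-\mathbf T(x'')\|\le C\sup_I\|x'-x''\|$.
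3. *BIBO:* for each $c_0>0$ there is $c_1>0$ such that $\|x_1\|_\infty\le c_0$ implies $\|\mathbf T(x_1,\dots,x_r)\|_\infty\le c_1$.

This is the class of Schaa and Berger (2026) with initial time zero. The control $u$ reaches (1) through the actuator

$$v=h_\alpha*u,\qquad h_\alpha(t)=c_{\alpha,\tau}\,t^{\alpha-1}\exp(-t/\tau)\quad(t>0),\tag{2}$$

where $\alpha,\tau>0$ and $\int h_\alpha=1$. Its initial state is given by an input history $u|_{(-\infty,0)}=u^0\in L^\infty$. The transfer function of (2) is $(1+\tau s)^{-\alpha}$, so we call $r+\alpha$ the relative degree of the cascade. For integer $\alpha$, the actuator is a chain of first-order lags. We usually write $h$ for $h_\alpha$.

**Definition 2.** The *sector angle* and the *spectral angle* of $\Gamma$ are

$$\beta=\max_{x\in\mathbb C^m\setminus\{0\}}|\arg(x^*\Gamma x)|,\qquad \beta_0=\max\{|\arg\lambda| : \lambda\text{ is an eigenvalue of }\Gamma\}.$$

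We have $0\le\beta_0\le\beta<\pi/2$. The two angles coincide if $\Gamma$ is normal and vanish if $\Gamma$ is symmetric.

### 2.2 Control objective

Let $y_{\rm ref}\in W^{2,\infty}(\mathbb R_{\ge0},\mathbb R^m)$ and

$$\varphi\in\mathcal G:=\{\varphi\in W^{1,\infty}(\mathbb R_{\ge0},\mathbb R) : \inf\varphi>0\}.$$

Fix arbitrary parameters $\vartheta,\hat\theta_1,\dots,\hat\theta_{r-1}>0$. With $i=1,\dots,r-1$ and $\xi_r:=u$, the controller is

$$\boxed{\begin{aligned}
e&=y-y_{\rm ref},& k&=\frac1{1-\varphi^2\|e\|^2},& g_0&=ke,\\
\dot\xi_i&=-(r-i)\xi_i+\xi_{i+1},& \theta_i&=\xi_i+g_{i-1},& g_i&=\frac{\theta_i}{\hat\theta_i^2-\|\theta_i\|^2},\\
u&=-\vartheta g_{r-1}.
\end{aligned}}\tag{3}$$

This is the controller of Schaa and Berger (2026). For $r=2$ and $\vartheta=1$ it is that of Dennstädt et al. (2025).

Put $X=(y,\dots,y^{(r-1)},\xi_1,\dots,\xi_{r-1})$. Let $\mathcal E$ be the set of all $(t,X)$ with $\varphi\|e\|<1$ and $\|\theta_i\|<\hat\theta_i$ for all $i$. Initial data $(X(0),u^0)$ are *admissible* if $(0,X(0))\in\mathcal E$. A *solution* is a locally absolutely continuous $X$ on $[0,\omega)$ with graph in $\mathcal E$ that satisfies (1)–(3) almost everywhere. It is *maximal* if it has no proper extension.

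A maximal solution *meets the objective* if

1. $\omega=\infty$,
2. $u$ and $X$ are bounded, and
3. $\sup_t\varphi(t)\|e(t)\|<1$.

## 3. Main results

**Theorem 3.** *Consider a system in $\mathcal N^{m,r}$ with actuator (2) and controller (3). Let $\tau>0$, $\varphi\in\mathcal G$ and $y_{\rm ref}\in W^{2,\infty}$ be arbitrary.*

*(a) If $0<\alpha<1-2\beta/\pi$, then for all admissible initial data a maximal solution exists, and every maximal solution meets the objective.*

*(b) If $\alpha>1-2\beta_0/\pi$, then for every $T>0$ there are admissible initial data for which every maximal solution has $\omega\le T$, unbounded input, and $\sup_t\varphi(t)\|e(t)\|=1$.*

For symmetric $\Gamma$, only $\alpha=1$ remains. In this case define

$$\sigma=\frac{r(r-1)}2,\qquad \rho=\max_{x\in\mathbb R^m\setminus\{0\}}\frac{\langle x,\Gamma^{-1}R_rx\rangle}{\langle x,\Gamma^{-1}x\rangle},\qquad d=\frac1\tau-\sigma-\rho .$$

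The number $\sigma$ is the sum of the decay rates of the filters, and $\rho=R_r$ if $m=1$.

**Theorem 4.** *Consider a system in $\mathcal N^{m,r}$ with symmetric $\Gamma$, actuator (2) with $\alpha=1$, and controller (3). Let $y_{\rm ref}\in W^{2,\infty}$ and $\kappa\ge0$.*

*(a) Let $\varphi\in\mathcal G$. Assume either that $d>\kappa$ and $\dot\varphi\le\kappa\varphi$ a.e., or that $d>0$ and $\varphi\in W^{2,\infty}$. Then, for all admissible initial data, every maximal solution meets the objective.*

*(b) Let $m=1$, $d<\kappa$ and $\varepsilon\in(0,1)$. Then there is $\varphi\in\mathcal G\cap\mathcal C^1$ with*

$$1\le\varphi\le1+\varepsilon,\qquad 0\le\dot\varphi\le\kappa\varphi,$$

*for which the closed loop has a global solution with unbounded input and $\sup_t\varphi(t)|e(t)|=1$.*

### 3.1 Reduction of the closed loop

Let $q(s)=(s+1)\cdots(s+r-1)$, and let $p$ be the impulse response of $1/q$. With $\sigma=r(r-1)/2$, set

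$$A=R_r+\sigma I,\qquad \bar\xi=p*u,\qquad w=h*\bar\xi,$$

where $u$ includes its history. We call initial data *prepared with $\psi$* if all $\xi_i(0)$ vanish and $u^0=q(\partial)\psi$ for some $\psi\in\mathcal C_c^\infty((-\infty,0),\mathbb R^m)$. Prepared data are admissible whenever $\|e(0)\|$ is below a positive number that does not depend on $\psi$.

**Lemma 5.** *Every solution satisfies*

$$\dot y=Ay+\zeta+\Gamma w\quad\text{on }[0,\omega)\tag{4}$$

*for a function $\zeta$, and the following holds.*

*(i) There is $\zeta^0$ with $q(\partial)\zeta^0=0$ such that $\zeta-\zeta^0$ and its derivative are bounded. The bound depends only on the system and on an upper bound for $\|y_{\rm ref}\|_\infty+\|1/\varphi\|_\infty$.*

*(ii) Given $y(0)$ and $u^0$, any solution of $q(\partial)\zeta^0=0$ can be obtained by a choice of $\dot y(0),\dots,y^{(r-1)}(0)$.*

*(iii) $\bar\xi-\xi_1$ is bounded on $[0,\omega)$. For prepared data, $\bar\xi=\psi$ on $(-\infty,0)$ and $\bar\xi=\xi_1$ on $[0,\omega)$.*

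**Proof.** Polynomial division gives

$$s^rI-\sum_{i=1}^rR_is^{i-1}=q(s)(sI-A)-K(s),\qquad\deg K\le r-2.$$

Define $\zeta$ by (4), and write $F=f(\mathbf T(y,\dots,y^{(r-1)}))$. Since $w=p*v$, we have $q(\partial)w=v$. Hence $q(\partial)\zeta=K(\partial)y+F$. Because $p^{(j)}(0+)=0$ for $j\le r-3$, it follows that

$$\zeta=\zeta^0+(K(\partial)p)*y+p*F,\qquad q(\partial)\zeta^0=0 .$$

Both kernels and their derivatives decay exponentially on $(0,\infty)$. Moreover, $\|y\|\le\|y_{\rm ref}\|_\infty+\|1/\varphi\|_\infty$, and this bounds $F$ by causality and the BIBO property. This proves (i).

For $0\le j\le r-2$, the value $\partial^j\zeta^0(0)$ equals $y^{(j+1)}(0)-\Gamma w^{(j)}(0)$ plus a linear combination of $y(0),\dots,y^{(j)}(0)$. Since $w^{(j)}(0)$ depends only on $u^0$, this triangular relation proves (ii).

Finally, $q(\partial)\xi_1=u=q(\partial)\bar\xi$ on $[0,\omega)$, and $q$ is Hurwitz. For prepared data, $\bar\xi=\psi$ for $t<0$, and the derivatives of $\bar\xi$ and $\xi_1$ up to order $r-2$ vanish at zero. This proves (iii). $\square$

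Inserting $\xi_1=\theta_1-g_0$ into (4) yields

$$\dot e=-\Gamma\,h*g_0+\zeta^0+b\quad\text{on }[0,\omega),\qquad b\text{ bounded}.\tag{5}$$

The bound on $b$ is uniform over all data prepared with $\psi=0$.

**Lemma 6.** *For all admissible initial data a maximal solution exists. It meets the objective if $k$ is bounded on $[0,\omega)$. Otherwise $u$ is unbounded and $\sup_t\varphi(t)\|e(t)\|=1$.*

**Proof.** *Step 1: Existence.* We use Ilchmann and Ryan (2009, Thm. B.1) in the variant employed by Dennstädt et al. (2025). It concerns equations $\dot X=\mathcal F(t,X,\mathbf S(X)(t))$, where $\mathcal F$ is continuous, $(t,X)$ ranges over a relatively open set, and $\mathbf S$ is causal, locally Lipschitz and bounded on bounded sets. It states that every continuous history ending in that set can be continued by a local solution.

Given a history with compact graph in $\mathcal E$, replace the feedback map $(t,X)\mapsto u$ inside (2) by a bounded Lipschitz map that agrees with it near the graph. Then $\mathbf S=(\mathbf T,v)$ has the required properties. Thus solutions exist locally and can be continued from any such history. Zorn's lemma gives maximal solutions.

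*Step 2: Bounded $k$.* In this case $g_0$ is bounded, and so are $\dot e$, by (5), and $\dot g_0$. Suppose that $g_{i-1}$ and $\dot g_{i-1}$ are bounded. Then $\xi_i$ is bounded, and (3) gives

$$\dot\theta_i=-c_ig_i+\text{a bounded function},\qquad c_i\in\{1,\vartheta\}.$$

Hence $\|\theta_i\|$ decreases whenever it is close enough to $\hat\theta_i$. So $g_i$ is bounded, and then so are $\dot\theta_i$ and $\dot g_i$. By induction, $u$ and $v$ are bounded.

Now (1) is an observable linear system with bounded input $F+\Gamma v$ and bounded output $y$. By output injection, its state is bounded. If $\omega<\infty$, then $X$ is Lipschitz and $(t,X(t))$ has a limit in $\mathcal E$ as $t\to\omega$. By Step 1, this contradicts maximality.

*Step 3: Unbounded $k$.* Clearly $\sup\varphi\|e\|=1$. If $u$ were bounded, then so would be $\xi_1$, $g_0=\theta_1-\xi_1$ and $k=1+\varphi^2\langle g_0,e\rangle$. $\square$

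We will use the potential $V=(2\varphi^2)^{-1}\log k$, which satisfies

$$\dot V=\langle g_0,\dot e\rangle+\frac{\dot\varphi}\varphi\big(k\|e\|^2-2V\big),\qquad 0\le 2V\le k\|e\|^2=\frac{k-1}{\varphi^2}.\tag{6}$$

### 3.2 Proof of Theorem 3(a)

By Lemma 6, it suffices to bound $V(T)$ for $T\in(0,\omega)$. The constants below do not depend on $T$.

*Step 1: A weighted energy inequality.* We have $\|g_0\|\le Ck\le C(1+\langle g_0,e\rangle)$. Thus (5) and (6) give

$$\dot V+V/\tau\le-\langle g_0,\Gamma h*g_0\rangle+C\big(1+\langle g_0,e\rangle\big).$$

Let $\varrho(t)=\exp\frac{t-T}{2\tau}$ and $\tilde h(t)=\exp(\frac t{2\tau})h(t)$. Put $G=\varrho g_0$ and $Z=\varrho e$ on $[0,T]$. Extend $G$ by zero. Extend $Z$ continuously, so that it is affine on $[-1,0]$ and $[T,T+1]$ and vanishes outside $[-1,T+1]$.

On $[0,T]$ we have $\varrho\,(h*g_0)=\tilde h*G$. Multiplying the inequality by $\varrho^2$ and integrating gives

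$$V(T)+\int_{\mathbb R}\langle G,\Gamma\tilde h*G\rangle\le C+C\int_{\mathbb R}\langle G,Z\rangle .\tag{7}$$

*Step 2: We bound the left integral from below.* The Fourier transform of $\tilde h$ is $(\frac12+\mathrm i\tau\nu)^{-\alpha}$, whose argument has modulus less than $\alpha\pi/2$. Since $\beta+\alpha\pi/2<\pi/2$, every $x\in\mathbb C^m$ satisfies

$$\operatorname{Re}\big[(\tfrac12+\mathrm i\tau\nu)^{-\alpha}x^*\Gamma x\big]\ge\cos\big(\beta+\tfrac{\alpha\pi}2\big)\,|\tfrac12+\mathrm i\tau\nu|^{-\alpha}\,|x^*\Gamma x|\ge c(1+\nu^2)^{-\alpha/2}\|x\|^2 .$$

By Plancherel's theorem, the left integral in (7) is at least $cQ^2$, where $Q=\|G\|_{(-\alpha/2)}$.

*Step 3: We bound the right integral from above.* Since $e$ is bounded, $\|Z\|_{(0)}\le C$. By (5),

$$\|Z\|_{(1)}\le C+C\|\tilde h*G\|_{(0)}\le C(1+Q).$$

Duality and Hölder's inequality in the frequency variable yield

$$\int\langle G,Z\rangle\le Q\|Z\|_{(\alpha/2)}\le Q\,\|Z\|_{(0)}^{1-\alpha/2}\|Z\|_{(1)}^{\alpha/2}\le CQ(1+Q)^{\alpha/2}.$$

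Therefore $V(T)\le C+CQ(1+Q)^{\alpha/2}-cQ^2$. The right-hand side is bounded above on $Q\ge0$. $\square$

### 3.3 Proof of Theorem 3(b)

We construct initial data depending on a large parameter $N$. The constants below do not depend on $N$. By Lemma 6, it suffices to prove $\omega\le T$.

*Step 1: The case $\alpha>1$.* Take data prepared with $\psi=0$, with $e(0)=0$ and $\zeta^0(t)=N\exp(-t)a$ for a unit vector $a$. Put $z=\varphi e$, $\varphi_0=\varphi(0)$ and $t_N=2/(\varphi_0N)$.

Suppose that $\omega>t_N$. Let $t_1\le t_N$ be maximal with $\|h*g_0\|\le1$ on $[0,t_1]$. On this interval, (5) gives

$$\dot z=\varphi_0Na+O(1),\qquad z(t)=t\big(\varphi_0Na+O(1)\big).$$

Hence $\partial\|z\|\ge\varphi_0N/2$ for large $N$. For $0\le s<t\le t_1$, it follows that

$$\frac1{k(s)}\ge1-\|z(s)\|\ge\|z(t)\|-\|z(s)\|\ge\frac{\varphi_0N}2(t-s).$$

Consequently,

$$\|(h*g_0)(t)\|\le\frac CN\int_0^t(t-s)^{\alpha-2}\,\mathrm ds\le\frac CN<1 .$$

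By continuity, $t_1=t_N$. But then $\|z(t_N)\|\ge1$, which is impossible. So $\omega\le t_N\le T$ for large $N$.

For the rest of the proof, let $1-2\beta_0/\pi<\alpha\le1$. In particular, $\beta_0>0$.

*Step 2: We choose the initial data.* Let $\lambda$ be an eigenvalue of $\Gamma$ with $\arg\lambda=\beta_0$. Choose $\ell\in\mathbb C^{1\times m}$ and $a\in\mathbb R^m$ with $\ell\Gamma=\lambda\ell$ and $\ell a=1$. Fix a nonzero, nonnegative $\psi_0\in\mathcal C_c^\infty((-1,0))$. For $N\ge1$ and $t\le0$, set

$$\eta_N(t)=N^{1+3\alpha/4}\psi_0(Nt),\qquad S_N(t)=\int_{-\infty}^t(h*\eta_N)(s)\,\mathrm ds .$$

For $t\in[0,1]$ we have $ct^\alpha\le\int_0^th\le Ct^\alpha$. Rescaling therefore gives

$$0\le S_N\le CN^{-\alpha/4},\qquad\int_{-1}^0\eta_NS_N\ge cN^{\alpha/2}.\tag{8}$$

Take data prepared with $\psi=\eta_Na$, with $e(0)=S_N(0)\Gamma a$ and $\zeta^0=0$. They are admissible for large $N$ by (8).

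Suppose that a maximal solution has $\omega>T$. Extend $e$ to $t<0$ by $e=S_N\Gamma a$, and put $x=\ell e$ and $\eta=\ell\bar\xi$. With $L=1+\tau\partial$, Lemma 5 gives

$$Lx=\tau\lambda\,h*\eta+b_1\quad\text{on }(-\infty,T],\qquad|x|+|b_1|\le C.\tag{9}$$

The functions $x$, $\eta$ and $b_1$ vanish for $t\le-1$. Fix a real $\chi\in\mathcal C_c^\infty((-\infty,T))$ with $\chi=1$ on $[-1,0]$, and define

$$P=\operatorname{Im}\int\chi^2\eta\,\bar x\,\mathrm dt,$$

where $\bar x$ is the complex conjugate of $x$.

*Step 3: We show $P\le C-cN^{\alpha/2}$.* For $t<0$ we have $\eta=\eta_N$ and $x=\lambda S_N$, so

$$\operatorname{Im}(\eta\bar x)=-(\operatorname{Im}\lambda)\,\eta_NS_N.$$

For $t\ge0$ we have $\eta=\ell\theta_1-kx$. Since $k$ is real, $\operatorname{Im}(\eta\bar x)=\operatorname{Im}(\ell\theta_1\bar x)$, which is bounded. The claim follows from (8).

*Step 4: We localize (9).* Extend $\eta$ and $b_1$ by zero beyond $T$, and let $x$ decay affinely to zero on $[T,T+1]$. Then $x\in H^1$, $\eta\in L^2$, and $\|x\|_{(0)}+\|b_1\|_{(0)}\le C$.

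Let $L^s$ be the Fourier multiplier $(1+\mathrm i\tau\nu)^s$. The function $Lx-\tau\lambda L^{-\alpha}\eta-b_1$ lies in $L^2$ and vanishes on $(-\infty,T)$. The operator $L^\alpha$ preserves this vanishing, because it equals $L$ if $\alpha=1$ and $L(h_{1-\alpha}*\cdot)$ otherwise. Applying $\chi L^\alpha$, we obtain

$$\tau\lambda\chi\eta=L^{1+\alpha}(\chi x)+B,\qquad B=[\chi,L^{1+\alpha}]x-\chi L^\alpha b_1 .\tag{10}$$

With $\Lambda(\nu)=(1+\mathrm i\tau\nu)^{1+\alpha}$, the commutator term has the Fourier transform

$$\frac1{2\pi}\int\widehat\chi(\nu-\nu')\big(\Lambda(\nu')-\Lambda(\nu)\big)\widehat x(\nu')\,\mathrm d\nu' .$$

The bound $|\Lambda'(\nu)|\le C(1+|\nu|)^\alpha$ implies

$$|\Lambda(\nu')-\Lambda(\nu)|\le C(1+|\nu|)^\alpha(1+|\nu-\nu'|)^{1+\alpha}.$$

Since $\widehat\chi$ decays rapidly, Young's inequality bounds the $H^{-\alpha}$ norm of the commutator term by $C\|x\|_{(0)}$. Multiplication by $\chi$ is bounded on $H^{-\alpha}$. Thus $\|B\|_{(-\alpha)}\le C$.

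*Step 5: We show $P\ge-C$.* As $\nu\to+\infty$ and $\nu\to-\infty$, the argument of $\lambda^{-1}\Lambda(\nu)$ tends to

$$\tfrac{(1+\alpha)\pi}2-\beta_0\in(0,\pi)\qquad\text{and}\qquad-\tfrac{(1+\alpha)\pi}2-\beta_0\in\big(-\tfrac{3\pi}2,-\pi\big),$$

respectively. The second inclusion is where $\alpha>1-2\beta_0/\pi$ enters. The sine is positive at both limits, so

$$\operatorname{Im}\big(\lambda^{-1}\Lambda(\nu)\big)\ge c(1+\nu^2)^{(1+\alpha)/2}-C\qquad\text{for all }\nu\in\mathbb R.$$

Divide (10) by $\tau\lambda$, pair it with $\chi x\in H^1$, and take imaginary parts. This gives

$$P\ge c\|\chi x\|^2_{((1+\alpha)/2)}-C\|\chi x\|_{(0)}^2-C\|\chi x\|_{(\alpha)} .$$

As $\alpha\le(1+\alpha)/2$ and $\|\chi x\|_{(0)}\le C$, we conclude that $P\ge-C$. For large $N$, this contradicts Step 3. $\square$

**Remark 7.** Steps 2–5 do not use the formula for $k$. For $1-2\beta_0/\pi<\alpha\le1$, the conclusion $\omega\le T$ therefore persists if $k$ in (3) is replaced by any continuous real function of $(t,e)$ on the open funnel. In particular, a steeper barrier does not help.

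### 3.4 Proof of Theorem 4

*Step 1: We derive a second-order equation.* For $\alpha=1$ we have $\tau\dot w=\bar\xi-w$. Differentiating (4) and eliminating $w$ gives

$$\ddot e+D\dot e+\tfrac k\tau\Gamma e=b_2,\qquad D=\tfrac1\tau I-A,\tag{11}$$

where

$$b_2=\dot\zeta+\tfrac1\tau\big(Ay+\zeta+\Gamma(\theta_1+\bar\xi-\xi_1)\big)-D\dot y_{\rm ref}-\ddot y_{\rm ref}.$$

By Lemma 5, $b_2$ is bounded. The bound is uniform over all prepared data with $\zeta^0=0$ and all $\varphi\ge1$. With $M=\tau\Gamma^{-1}$ and $\|x\|_M^2=\langle x,Mx\rangle$, the definition of $d$ gives $\langle x,MDx\rangle\ge d\|x\|_M^2$.

*Step 2: We prove (a).* Write $\varphi=\varphi_1\varphi_2$. Under the first assumption, take $\varphi_1=1$. Under the second, take $\varphi_2=1$ and replace $\kappa$ by $0$. Put $\mu_j=\dot\varphi_j/\varphi_j$. In both cases, $\varphi_1\in W^{2,\infty}$ and $\mu_2\le\kappa<d$.

By (11), the function $z=\varphi_1e$ satisfies

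$$M\ddot z+M(D-2\mu_1I)\dot z+kz=O(1).$$

As in (6), the function $U=(2\varphi_2^2)^{-1}\log k$ satisfies $\dot U=k\langle z,\dot z\rangle+\mu_2(k\|z\|^2-2U)$. Choose $\kappa'\in(\kappa,d)$, put $\delta=d-\kappa'$, and let

$$Y=\tfrac12\|\dot z\|_M^2+U+\kappa'\langle z,M\dot z\rangle .$$

Since $z$ is bounded, $Y\ge U-C$. Differentiation gives

$$\dot Y\le-(\delta-2\mu_1)\|\dot z\|_M^2-(\kappa'-\kappa)k\|z\|^2+C(1+U+\|\dot z\|).$$

Because $k\|z\|^2=(k-1)/\varphi_2^2$ and $U\le C\log k$, it follows that

$$\dot Y+(\delta-4\mu_1)Y\le-\tfrac\delta2\|\dot z\|_M^2-ck+C(1+\log k+\|\dot z\|)\le C .$$

Hence $\partial(\varphi_1^{-4}Y)\le-\delta\varphi_1^{-4}Y+C$. So $Y$ is bounded above and $k$ is bounded. Lemma 6 proves (a).

*Step 3: We construct the funnel for (b).* Let $m=1$, so that $D=d$. Put $\gamma=\Gamma/\tau$ and, from now on, $\delta=\kappa-d>0$. Define

$$E=1+\tfrac12\dot e^2+\gamma V,\qquad W=E+\kappa e\dot e .$$

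Add $\varphi\in(\frac12,2)$ to the closed loop as a further state, governed by

$$\dot\varphi=\mu\varphi,\qquad\mu=\kappa\min\big\{1,\sqrt{k/E}\big\},\qquad\varphi(0)=1 .$$

The funnel thus contracts at full rate only while the error is close to its boundary.

Take prepared data with $\zeta^0=0$ and $e(0)=0$. By (4), scaling $\psi$ makes $W_0=W(0)$ as large as we wish. As in Lemma 6, the augmented system has a maximal solution on some interval $[0,\omega)$. Regarding its component $\varphi$ as a given function of time, we obtain a solution of (1)–(3). The constants below do not depend on $W_0$.

*Step 4: We derive two differential inequalities.* By (6) and (11),

$$\dot W=\delta\dot e^2-\gamma(\kappa-\mu)ke^2-2\gamma\mu V+O(\sqrt E).$$

We have $|W-E|\le C\sqrt E$ and $\dot e^2=2W+O(V+\sqrt E)$. Also $V\le C\min\{k,E\}$. Since $\mu=\kappa$ for $k\ge E$, we have $(\kappa-\mu)k\le\kappa\min\{k,E\}$. As $k,E\ge1$, this yields

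$$|\dot W-2\delta W|\le C\min\{E,\sqrt{kE}\}.\tag{12}$$

The second inequality limits the time spent near the boundary. Let $z=\varphi e$ and $\Phi(z)=-z(1+\sqrt{1-z^2})$. Then $\Phi'(z)=\sqrt k-1-2/\sqrt k$ and $-ke\Phi(z)\ge(k-1)/2$. Therefore

$$\begin{aligned}
\partial\big(\Phi(z)\dot e\big)&=\Phi'(z)(\varphi\dot e+\mu z)\dot e+\Phi(z)(b_2-d\dot e-\gamma ke)\\
&\ge\sqrt k\,\dot e^2+\tfrac\gamma2k-C\sqrt k\,|\dot e|-CE\\
&\ge c\sqrt k\,E-CE .
\end{aligned}\tag{13}$$

The last line uses $C\sqrt k|\dot e|\le\frac\gamma4k+C'\dot e^2$ and $1+\gamma V\le C\sqrt k$.

*Step 5: We show that $W$ grows exponentially while $\varphi$ stays close to $1$.* Let $[0,t_1]\subset[0,\omega)$ be an interval on which

$$W(t)\ge\tfrac12W_0\exp(2\delta t).\tag{14}$$

For large $W_0$, we have $E/2\le W\le2E$ on this interval. The function $J=\Phi(z)\dot e\,W^{-3/2}$ then satisfies $|J|\le C/W$. By (12) and (13),

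$$\dot J\ge c\sqrt{k/W}-CW^{-1/2}.$$

Integrating and using (14), we find $\int_0^{t_1}\sqrt{k/W}\le CW_0^{-1/2}$, with $C$ independent of $t_1$. Together with (12) and the definition of $\mu$, this gives

$$\Big|\log\frac{W(t_1)}{W_0}-2\delta t_1\Big|\le CW_0^{-1/2},\qquad0\le\log\varphi(t_1)\le CW_0^{-1/2}.\tag{15}$$

For large $W_0$, the first estimate makes (14) strict at $t_1$. By continuity, (14) and (15) hold throughout $[0,\omega)$. Enlarging $W_0$ gives $\varphi\le1+\varepsilon$.

By (15), $k$ is bounded on bounded intervals, and $\varphi$ stays away from $2$. The continuation argument of Lemma 6 thus shows $\omega=\infty$. Finally, $E(t)\to\infty$. If $k$ were bounded, then $|\dot e(t)|\to\infty$, which is impossible for a bounded scalar $\mathcal C^1$ function. So $k$ is unbounded, and Lemma 6 completes the proof. $\square$

**Remark 8.** Theorem 4(b) with $\kappa=0$ gives $\varphi\equiv1$, so neither bound in Theorem 4(a) can be enlarged. This also holds, over the system class, for every $m$ and every symmetric $\Gamma$. To see it, take $f=0$, $y_{\rm ref}=0$ and scalar matrices $R_i$. The closed loop then restricts to a scalar one on the line spanned by an eigenvector of $\Gamma$.

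## 4. Examples

Dennstädt et al. (2025) simulate their controller on the pendulum $\ddot y+2\sin y=2v$ with $v=u$. Here $r=2$, $\sigma=1$ and $\rho=\beta=0$. With the actuator (2), Theorems 3 and 4 give the following for every choice of $\hat\theta_1$.

| Actuator | Funnels in $\mathcal G$ | Outcome |
|---|---|---|
| $\alpha<1$, any $\tau$ | all | objective met |
| $\alpha=1$, $\tau<1$ | all in $W^{2,\infty}$ | objective met |
| $\alpha=1$, $\tau<1/(1+\kappa)$ | all with $\dot\varphi\le\kappa\varphi$ | objective met |
| $\alpha=1$, $\tau>1/(1+\kappa)$ | some with $0\le\dot\varphi\le\kappa\varphi$ | unbounded input for some initial data |
| $\alpha>1$, any $\tau$ | all | finite escape for some initial data |

The controller designed for relative degree two thus also handles this system of relative degree three when its lag is fast enough. Two lags in series are not tolerated globally, however fast they are.

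For a multivariable example, take $\ddot y=\Gamma v$, where $\Gamma$ is the planar rotation by an angle $\beta\in(0,\pi/2)$. The critical relative degree is $3-2\beta/\pi$, which equals $5/2$ for $\beta=\pi/4$. As $\beta\to\pi/2$, it tends to $2$. The same matrices show that, for each $r$, no order $\alpha>0$ is tolerated by the whole class $\mathcal N^{2,r}$.

## 5. Conclusion

For normal gain matrices and lags of the form (2), funnel control with input filter has the critical relative degree $r+1-2\beta/\pi$. For symmetric gains, the critical degree itself is tolerated under a sharp bound on the time constant. The counterexamples use large initial data and do not exclude local robustness.

The theorems do not decide the range $1-2\beta/\pi\le\alpha\le1-2\beta_0/\pi$ for nonsymmetric $\Gamma$, which is a single point if $\Gamma$ is normal. They also leave open the equality case in Theorem 4 and the exact bound on $\tau$ for an individual multivariable system.
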